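# Gradient descent without convexity: the exact last-gradient bound, and the exact best-gradient bound for steps from 1/L to 2/L

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal proved the formula of Taylor, Hendrickx and Glineur for the worst last gradient of constant-step gradient descent on smooth strongly convex functions, relative to the initial distance $R$ to a minimizer. We consider functions with a global minimizer and curvature between $\mu$ and $L$, where $\mu$ may be negative. The last-gradient formula remains exact for every $\mu\le L$, and it has an exact extension to nonnegative steps that vary freely in an interval. For $\mu<0$ this bound does not tend to zero, so we study the smallest gradient along the trajectory. We determine its exact worst case for every horizon and every constant step in $[1/L,2/L]$. For shorter steps we determine it within a factor $1.061$. For example, on functions with an $L$-Lipschitz gradient, $N$ steps of size $1/L$ have the exact guarantee $LR/\sqrt{3N-1+2^{1-N}}$. The exact bound follows from a sharp weighted inequality for the whole gradient history, which also strengthens the strongly convex theorem for steps in $[1/L,2/(L+\mu))$. The proofs reduce a trajectory to a scalar quadratic spline.

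## Contents

1. Introduction
2. Interpolation and one-step estimates
3. The scalar spline lemma
4. The spline of a trajectory
5. The last gradient for variable steps
6. The weighted history inequality
7. The best gradient under negative curvature
8. Sharpness of the bounds
9. Scope and AI disclosure

# 1 Introduction

This paper removes convexity from the exact gradient bound for gradient descent under an initial-distance condition. For strongly convex functions the bound was conjectured in [2, Conjecture 3] and proved by Goyal [1]. In that setting gradient norms do not increase, so the last gradient is also the smallest. Under negative curvature the two quantities have different worst cases. The last gradient still obeys the conjectured formula, while the smallest gradient obeys a new one.

Let $E$ be a real Hilbert space, $L>0$, and $-\infty<\mu\le L$. We consider differentiable functions $f:E\to\mathbb R$ that have a global minimizer $x_*$ and satisfy

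$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2\qquad(x,y\in E). \tag{1.1}$$

Every function with an $L$-Lipschitz gradient satisfies (1.1) with $\mu=-L$. For $N\ge1$ the iterates are

$$x_{i+1}=x_i-\frac{h_i}{L}\nabla f(x_i),\qquad h_i\ge0,\qquad 0\le i<N. \tag{1.2}$$

Put $\kappa=\mu/L$ and $R=\|x_0-x_*\|$. For a constant step $h$, write $a=1-\kappa h$ and $r=h-1$. Set $p_0=\rho_0=1$ and, for $m\ge1$,

$$p_m(\kappa,h)=\begin{cases}\Big(1+h\sum_{j=1}^m a^{-j}\Big)^{-1},&a>0,\\ 0,&a\le0,\end{cases}\qquad \rho_m=\max\{p_m(\kappa,h),\,|r|^m\}. \tag{1.3}$$

For $0\le\kappa\le1$ and $0\le h\le 2$, the number $\rho_m$ is the rate in [1]. For $\kappa<0$ and $0<h\le2$, define $\widehat\rho_N>0$ by

$$\widehat\rho_N^{\,-2}=1-\alpha+\alpha(a^2-1)\sum_{m=1}^{N-1}\rho_m^{-2}+\alpha a^2\rho_N^{-2},\qquad \alpha=\frac{1-r^2}{a^2-r^2}\in[0,1). \tag{1.4}$$

**Theorem 1.1** (Last and best gradients)**.** *Assume* (1.1)–(1.2) *with a constant step* $0<h\le2$.

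*(i) For every $\mu\le L$,*

$$\|\nabla f(x_N)\|\le LR\,\rho_N. \tag{1.5}$$

*For all such parameters and every $R>0$, a function of one variable attains equality.*

*(ii) If $\mu<0$ and $1\le h\le2$, then*

$$\min_{0\le i\le N}\|\nabla f(x_i)\|\le LR\,\widehat\rho_N. \tag{1.6}$$

*For all such parameters and every $R>0$, a function of at most $N+1$ variables attains equality.*

*(iii) If $\mu<0$ and $0<h<1$, the smallest dimension-free constant that can replace $\widehat\rho_N$ in* (1.6) *lies between*

$$\widehat\rho_N\qquad\text{and}\qquad\widehat\rho_N\sqrt{1+h(1-h)/2}<1.061\,\widehat\rho_N .$$

For fixed $\kappa<0$ and $0<h<2$, as $N\to\infty$,

$$\rho_N\to\frac{|\kappa|}{1+|\kappa|},\qquad \widehat\rho_N^{\,-2}\sim N\,\frac{1+|\kappa|}{|\kappa|}\cdot\frac{h(2-h)(2-\kappa h)}{2-h-\kappa h}.$$

For fixed $N$ and $h<2$, the rate $\widehat\rho_N$ tends to the convex rate as $\kappa\uparrow0$. Formula (1.4) thus joins the convex order $N^{-1}$ to the nonconvex order $N^{-1/2}$.

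Part (ii) follows from an inequality that holds for either sign of $\mu$.

**Theorem 1.2** (Weighted history bound)**.** *Assume* (1.1)–(1.2) *with $\mu<L$ and a constant step satisfying $1\le h\le2$ and $(1+\kappa)h<2$. Put*

$$B_0=1,\qquad B_m=\frac{a^2\rho_m^{-2}-\rho_{m-1}^{-2}}{a^2-r^2}\quad(1\le m\le N),\qquad B_{N+1}=0.$$

*The weights $w_i=B_i-r^2B_{i+1}$ are nonnegative, and*

$$\sum_{i=0}^N w_i\|\nabla f(x_i)\|^2\le L^2R^2. \tag{1.7}$$

*For each $m=0,\dots,N$, equality holds on a one-dimensional example that attains $\rho_m$ at time $m$.*

In this range $\|\nabla f(x_i)\|\ge a^{i-N}\|\nabla f(x_N)\|$ by Lemma 2.2, and $\sum_iw_ia^{2(i-N)}=\rho_N^{-2}$ by (8.3). Hence (1.7) implies (1.5), in the strongly convex case as well.

The last-gradient bound does not require a constant step.

**Theorem 1.3** (Steps in an interval)**.** *Assume* (1.1)–(1.2) *with $\mu\le L$ and $0\le\underline h\le h_i\le\overline h$ for all $i$. The steps may be chosen adaptively. Then*

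$$\|\nabla f(x_N)\|\le LR\,\max\big\{p_N(\kappa,\underline h),\,(\overline h-1)_+^N\big\}. \tag{1.8}$$

*For every $R>0$, equality is attained in one dimension with the constant step $\underline h$ or the constant step $\overline h$.*

### 1.1 Origin of the problem and earlier results

The closest results differ from ours in the function class, the normalization, or the schedule.

- Goyal [1] proves Theorem 1.1(i) for $0\le\mu\le L$, after Jones [3] settled $\mu=0$. The certificate in [1] already allows a negative auxiliary curvature, but the theorem there concerns convex objectives. We do not use that certificate.
- Abbaszadehpeivasti–de Klerk–Zamani [4] and Rotaru–Glineur–Patrinos [5] obtain exact best-gradient rates for nonconvex and weakly convex functions. Their normalization is $f(x_0)-f(x_*)$.
- Kim [6] determines the exact last function value relative to $R$, for constant steps and $\mu\ge0$.
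- Zhang–Jiang [7] prove sharp bounds for recursively concatenated schedules with any $\mu<L$. A related convex theory is due to Grimmer–Shu–Wang [8].

Combining a function-gap result with $f(x_0)-f(x_*)\le LR^2/2$ does not give (1.6). For $\mu=-L$ and $h=1$, the bound on $\min_i\|\nabla f(x_i)\|^2$ in [4] is $4L(f(x_0)-f(x_*))/(3N+2)$. The conversion gives

$$\frac{L^2R^2}{\frac32N+1},\qquad\text{while the exact value (1.4) is}\qquad\frac{L^2R^2}{3N-1+2^{1-N}}.$$

Several ingredients are borrowed. The interpolation and one-step inequalities of Section 2 are known [2, 5]. The potential in Lemma 2.3 appears in [1, 7], and the cumulative step (2.6) is that of [7]. Certificates supported on intervals of indices occur in Zhao [9]. Averaging reference points is an idea of Zamani–Glineur [10]. Products over selected long steps appear in the lower bounds of Ma–Chen [11]. The one-dimensional examples come from [2], with a modification for negative curvature similar to one in [7]. Grimmer–Shen [12] use direct sums of Huber functions for stochastic lower bounds.

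The main contributions are the formula (1.4), the inequality (1.7), and the spline argument that proves them. The literature comparison is limited to the cited works.

### 1.2 Normalization and notation

Translate and divide $f$ by $L$, so that $L=1$, $x_*=0$ and $f(x_*)=0$. We assume $\kappa<1$ except at the end of Section 5. Write $f_i=f(x_i)$, $g_i=\nabla f(x_i)$, and

$$\gamma_i=\|g_i\|^2,\qquad y_i=x_i-g_i,\qquad \phi_i=f_i-\tfrac12\gamma_i .$$

All starred quantities vanish. The upper inequality in (1.1) gives $\phi_i\ge f(y_i)\ge0$.

Put $a_i=1-\kappa h_i$, $r_i=h_i-1$ and $\sigma=\kappa/(1-\kappa)$. Then $1+\sigma=1/(1-\kappa)>0$, and

$$a_i+r_i=(1-\kappa)h_i\ge0,\qquad 1-\sigma r_i=(1+\sigma)a_i,\qquad \sigma(a_i+r_i)=1-a_i. \tag{1.9}$$

A step is *long* if $h_i>1$ and *short* otherwise.

# 2 Interpolation and one-step estimates

**Lemma 2.1** (Interpolation)**.** *For $0\le i\le N$ and $n\in\{0,\dots,N,*\}$,*

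$$\mathcal Q(n,i):=\phi_n-\phi_i-\langle g_i,y_n-y_i\rangle-\frac\sigma2\|y_n-y_i\|^2\ge0. \tag{2.1}$$

*Proof.* Let $\delta=y_n-y_i$. Bound $f(x_i+v)$ from below at $x_i$ and from above at $x_n$:

$$f_i+\langle g_i,v\rangle+\frac\kappa2\|v\|^2\le\phi_n+\frac12\|v+g_i-\delta\|^2 .$$

Thus $\phi_n-\phi_i-\langle g_i,\delta\rangle\ge\frac\kappa2\|v\|^2-\frac12\|v-\delta\|^2$. Take $v=\delta/(1-\kappa)$. □

For real $c$, define

$$\Psi_{i,n}(c)=(1+\sigma c)\|y_i-y_n\|^2+2c(\phi_i-\phi_n)+c^2\gamma_i .$$

Expanding the square gives

$$\|y_i+cg_i-y_n\|^2=\Psi_{i,n}(c)+2c\,\mathcal Q(n,i). \tag{2.2}$$

The values $c=1$ and $c=-r_i$ correspond to $x_i$ and $x_{i+1}$. In particular,

$$\|x_i\|^2\ge\Psi_{i,*}(1)\ge\gamma_i. \tag{2.3}$$

Multiply (2.2) at $c=1$ by $a_i$ and subtract (2.2) at $c=-r_i$. By (1.9),

$$a_i\|x_i-y_n\|^2-\|x_{i+1}-y_n\|^2\ge h_i\big[2(1-\kappa)(f_i-\phi_n)-r_i\gamma_i\big]. \tag{2.4}$$

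**Lemma 2.2** (Adjacent iterates)**.** *Write $a=a_i$ and $r=r_i$.*

*(a) If $r\le a$, then $\gamma_{i+1}\le a^2\gamma_i$.*

*(b) If $0\le r\le a$, then $2(a-r)(\phi_i-\phi_{i+1})\ge(1+a)(\gamma_{i+1}-r^2\gamma_i)$.*

*(c) If $r\le0$ and $\eta>0$, then*

$$2(1-\kappa)(f_i-f_{i+1})\ge(a+r-ar+r\eta)\gamma_i+(1+r/\eta)\gamma_{i+1}. \tag{2.5}$$

*Proof.* Substitute $y_i-y_{i+1}=rg_i+g_{i+1}$ in (2.1) and use (1.9). This gives

$$\begin{aligned}
\mathcal Q(i,i+1)+\mathcal Q(i+1,i)&=(1+\sigma)\langle ag_i-g_{i+1},\,rg_i+g_{i+1}\rangle,\\
a\mathcal Q(i,i+1)+r\mathcal Q(i+1,i)&=(a-r)(\phi_i-\phi_{i+1})-\tfrac{1+a}2(\gamma_{i+1}-r^2\gamma_i),\\
2(1-\kappa)\mathcal Q(i,i+1)&=2(1-\kappa)(f_i-f_{i+1})-(a+r-ar)\gamma_i-\gamma_{i+1}-2r\langle g_i,g_{i+1}\rangle .
\end{aligned}$$

By the first identity, $g_{i+1}$ lies in the ball with center $\frac{a-r}2g_i$ and radius $\frac{a+r}2\|g_i\|$. This proves (a). The second identity proves (b). For (c), use $2\langle g_i,g_{i+1}\rangle\le\eta\gamma_i+\gamma_{i+1}/\eta$ in the third. □

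Let $I$ be a possibly empty interval of step indices on which $a_i>0$. Define

$$A(I)=\prod_{i\in I}a_i^{-1},\qquad S(I)=\begin{cases}(A(I)-1)/\kappa,&\kappa\ne0,\\ \sum_{i\in I}h_i,&\kappa=0,\end{cases}\qquad C(I)=1+S(I). \tag{2.6}$$

The quantity $S(I)$ is nonnegative and nondecreasing in each step. We have $A=1+\kappa S$ and $(1+\sigma)A=1+\sigma C$. Adjoining a step $h$ with $a=1-\kappa h>0$ changes $A$ and $S$ to

$$A'=A/a,\qquad S'=S+hA'=(S+h)/a. \tag{2.7}$$

**Lemma 2.3** (A run of short steps)**.** *If all steps in $I=\{m,\dots,j-1\}$ are short, then for every $n\in\{0,\dots,N,*\}$,*

$$\|x_m-y_n\|^2\ge\Psi_{j,n}(C(I)).$$

*Proof.* Short steps have $a_i>0$. With $A=A(I)$ and $S=S(I)$, we prove by induction on $j\ge m$ that

$$\|x_m-y_n\|^2\ge A\|x_j-y_n\|^2+2(1-\kappa)S(f_j-\phi_n)+S(S+1)\gamma_j. \tag{2.8}$$

For $j=m$ this is an equality. Adjoin the step $j$, with parameters $h,a,r$. By (2.4), the right side of (2.8) is at least

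$$A'\|x_{j+1}-y_n\|^2+2(1-\kappa)S'(f_j-\phi_n)+[S(S+1)-r(S'-S)]\gamma_j .$$

By (2.5) with $\eta=a$, we may replace $f_j$ by $f_{j+1}$ and add $(a+r)S'(\gamma_j+\gamma_{j+1}/a)$. The coefficient of $\gamma_j$ becomes $S(S+h)+aS'=aS'(S+1)\ge0$. By Lemma 2.2(a), the gradient terms are at least

$$\frac{S'}a(S+1+a+r)\gamma_{j+1}=S'(S'+1)\gamma_{j+1}.$$

This proves (2.8). Finally, insert $\|x_j-y_n\|^2\ge\Psi_{j,n}(1)$ in (2.8) and use $A+(1-\kappa)S=C$ and $(1+\sigma)A=1+\sigma C$. □

# 3 The scalar spline lemma

Fix $\tau_0<t_0<\tau_1<t_1<\dots<\tau_K<t_K$, and put $\tau_{K+1}=t_K$. A *spline* is a continuous function $q$ on $[\tau_0,t_K]$ that is a polynomial of degree at most two on each $[\tau_k,\tau_{k+1}]$. We call the points $t_k$ its *nodes*. Derivatives at $t_K$ are taken from the left. Define

$$q_{mk}=\frac{q(t_k)-q(t_m)-q'(t_m)(t_k-t_m)}{(t_k-t_m)^2}\quad(k\ne m),\qquad q_{mm}=\tfrac12q''(t_m).$$

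Subtracting one polynomial $\xi t^2+\xi't+\xi''$ from $q$ lowers every $q_{mk}$ by $\xi$. Call $q$ *admissible* if

$$q_{mk}\ge q_{nm}\qquad(m\le k\le n,\ m<n), \tag{3.1}$$

$$q_{mk}\ge0\qquad(m\le k,\ m<K), \tag{3.2}$$

$$q(t_k)\ge0\ge q'(t_k)\qquad(0\le k\le K). \tag{3.3}$$

Admissibility passes to the restriction of $q$ to any interval $[\tau_u,t_v]$ with $u\le v$.

**Lemma 3.1** (A double zero at the last node)**.** *Suppose that* (3.1) *holds, that $q(t_k)\ge0$ for all $k$, and that $q(t_K)=q'(t_K)=0$. Then $q$ is admissible, and*

$$q(t_m)+q'(t_m)(t_K-t_m)\le0\qquad(m<K). \tag{3.4}$$

*Proof.* We have $q_{Km}=q(t_m)/(t_K-t_m)^2\ge0$, so (3.1) with $n=K$ gives (3.2). Since $q(t_K)=0$, the inequality $q_{mK}\ge0$ is (3.4). It implies $q'(t_m)\le0$. □

For $U\subseteq\{0,\dots,K-1\}$, cut the list $0,\dots,K$ after each element of $U$. With $[u,v]$ running over the resulting blocks, set

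$$\Lambda(U)=\frac{\prod_{[u,v]}(t_v-\tau_u)}{\prod_{v\in U}(\tau_{v+1}-t_v)} .$$

**Lemma 3.2** (Spline bound)**.** *Every admissible spline satisfies*

$$q(\tau_0)\ge\Big(\min_U\Lambda(U)\Big)^2q_{KK}. \tag{3.5}$$

*If $q(t_j)=0$ for some $j<K$, the minimum may be restricted to the sets $U$ containing $j$.*

*Proof.* Expansion at $t_0$ and (3.3) give $q(\tau_0)\ge(t_0-\tau_0)^2q_{00}$. This proves the case $K=0$. For $K\ge1$ it gives $q(\tau_0)\ge0$, so both assertions hold when $q_{KK}\le0$. We proceed by induction on $K$.

Suppose first that $q(t_j)=0$ with $j<K$. Expansion at $t_j$ gives

$$q(\tau_{j+1})\le(\tau_{j+1}-t_j)^2q_{jj}.$$

Let $\Lambda'$ and $\Lambda''$ be the minima in (3.5) for the restrictions to $[\tau_0,t_j]$ and $[\tau_{j+1},t_K]$. Two applications of the induction hypothesis give

$$q(\tau_0)\ge\Lambda'^2q_{jj}\ge\frac{\Lambda'^2\,q(\tau_{j+1})}{(\tau_{j+1}-t_j)^2}\ge\Big(\frac{\Lambda'\Lambda''}{\tau_{j+1}-t_j}\Big)^2q_{KK}.$$

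This is the second assertion. In particular, (3.5) holds for every admissible spline that vanishes at a node other than $t_K$.

For a general admissible $q$, we create such a zero in

$$u(t)=q(t)-\xi_0-\xi_1(t_K-t)-\xi_2(t_K-t)^2 .$$

Start from $\xi_0=\xi_1=\xi_2=0$ and perform the following operations in order. Stop as soon as $u(t_j)=0$ for some $j<K$.

1. Increase $\xi_0$ until $u(t_K)=0$.
2. Increase $\xi_1$ until $u'(t_K)=0$.
3. Increase $\xi_2$.

The process stops, at the latest during the third operation. Throughout it, (3.1) holds, $u$ is nonnegative at all nodes, and $u'(t_K)\le0$.

The first operation changes neither the derivatives nor (3.2). During the second, (3.2) is unchanged and $u(t_K)=0$, so $u_{mK}\ge0$ gives $u'(t_m)\le0$. During the third, Lemma 3.1 applies. The final $u$ is therefore admissible and satisfies (3.5).

Write $\Lambda=\min_U\Lambda(U)$. Since $\Lambda\le\Lambda(\emptyset)=t_K-\tau_0$,

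$$q(\tau_0)\ge u(\tau_0)+\xi_2(t_K-\tau_0)^2\ge\Lambda^2(q_{KK}-\xi_2)+\Lambda^2\xi_2=\Lambda^2q_{KK}.\qquad\square$$

# 4 The spline of a trajectory

Assume in this section that $a_i>0$ for every step. Let $i_0<\dots<i_{K-1}$ be the indices of the long steps, and put $i_{-1}=-1$ and $i_K=N$. Within this section, a subscript $k$ on $y,g,\phi,\gamma,r,\Psi$ stands for $i_k$.

### 4.1 Construction

Let $c_k=C(\{i_{k-1}+1,\dots,i_k-1\})\ge1$. Lemma 2.3 and (2.2) give, for $n\in\{0,\dots,K,*\}$,

$$\|x_0-y_n\|^2\ge\Psi_{0,n}(c_0),\qquad \Psi_{k,n}(-r_k)\ge\|x_{i_k+1}-y_n\|^2\ge\Psi_{k+1,n}(c_{k+1}). \tag{4.1}$$

Put $W(t)=1+\sigma t$. Define times by $\tau_0=0$ and

$$t_k-\tau_k=c_kW(\tau_k),\qquad \tau_{k+1}-t_k=r_kW(\tau_{k+1})\quad(k<K). \tag{4.2}$$

Writing $W_k=W(t_k)$, we have

$$W_k=(1+\sigma c_k)W(\tau_k),\qquad W_k=(1-\sigma r_k)W(\tau_{k+1})\quad(k<K).$$

Both factors are positive by (1.9) and (2.6). Hence the times are well defined and ordered as in Section 3, and $W>0$ on $[0,t_K]$.

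Let $u\le v$ and $I=\{i_{u-1}+1,\dots,i_v-1\}$. Multiplying the factors gives $W_v/W(\tau_u)=(1+\sigma)A(I)=1+\sigma C(I)$. Consequently

$$t_v-\tau_u=W(\tau_u)\,C(I). \tag{4.3}$$

When $\sigma=0$, this follows instead by summing (4.2).

Let $Z$ be the unique continuous function on $[0,t_K]$ with $Z(0)=\|x_0\|^2$ and

$$Z(t)=Z(t_k)+2(t_k-t)\phi_k+\frac{(t_k-t)^2}{W(t)}\gamma_k\qquad(\tau_k\le t\le\tau_{k+1}). \tag{4.4}$$

On this interval put $c=(t_k-t)/W(t)$. Then

$$W(t)\Psi_{k,n}(c)=Z(t)+2t\phi_n+\varepsilon_{k,n},\qquad \varepsilon_{k,n}=W_k\|y_k-y_n\|^2-Z(t_k)-2t_k\phi_n. \tag{4.5}$$

Evaluating (4.5) at $\tau_{k+1}$ from both sides, the second part of (4.1) says that $\varepsilon_{k,n}$ is nonincreasing in $k$. The first part gives $\varepsilon_{0,*}\le0$. Therefore

$$Z(t_k)\ge W_k\|y_k\|^2\ge0. \tag{4.6}$$

### 4.2 Comparing two reference points

Remove from $Z$ its tangent line at $t_m$:

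$$\mathcal R_m(t)=Z(t)-Z(t_m)+2(t-t_m)\phi_m .$$

Define

$$M_{mk}=\frac{W_k\mathcal R_m(t_k)}{(t_k-t_m)^2}\quad(k\ne m),\qquad M_{mm}=\gamma_m .$$

For $m<n$ these definitions give

$$2(t_n-t_m)(\phi_m-\phi_n)=\mathcal R_m(t_n)+\mathcal R_n(t_m). \tag{4.7}$$

**Lemma 4.1** (Comparison)**.** *We have $M_{mk}\ge0$ for $m\le k$, and*

$$M_{mk}\ge M_{nm}+2\sigma(\phi_m-\phi_n)\qquad(m\le k\le n,\ m<n). \tag{4.8}$$

*Proof.* Let $k\ge m$ and $t\in[t_k,\tau_{k+1}]$. Then $c\le0$ in (4.5). Put $z=y_k+cg_k$. Identity (2.2) and $\varepsilon_{k,n}\le\varepsilon_{m,n}$ give, for every node index $n$,

$$\mathcal R_m(t)\ge W(t)\|z-y_n\|^2-W_m\|y_m-y_n\|^2+2(t-t_m)(\phi_m-\phi_n). \tag{4.9}$$

With $n=m$ this reads

$$\mathcal R_m(t)\ge W(t)\|z-y_m\|^2, \tag{4.10}$$

which proves the first assertion.

Now let $m<n$ and $t_m<t\le t_n$. Put $\ell=t_n-t_m$ and $D=\|y_m-y_n\|^2$. Since $W$ is affine, the nonnegative numbers

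$$\vartheta=\frac{(t-t_m)W_n}{\ell\,W(t)},\qquad 1-\vartheta=\frac{(t_n-t)W_m}{\ell\,W(t)}$$

do sum to one. Add $\vartheta$ times (4.9) to $1-\vartheta$ times (4.10), and use

$$\vartheta\|z-y_n\|^2+(1-\vartheta)\|z-y_m\|^2\ge\vartheta(1-\vartheta)D .$$

Because $(1-\vartheta)W(t)-W_m=-(t-t_m)W_m/\ell$, the result is

$$\frac{W(t)\mathcal R_m(t)}{(t-t_m)^2}\ge\frac{2W_n(\phi_m-\phi_n)}{\ell}-\frac{W_mW_nD}{\ell^2}. \tag{4.11}$$

By (4.10) at $t_n$ and by (4.7),

$$W_nD\le\mathcal R_m(t_n)=2\ell(\phi_m-\phi_n)-\mathcal R_n(t_m).$$

Since $W_n-W_m=\sigma\ell$, the right side of (4.11) is at least $M_{nm}+2\sigma(\phi_m-\phi_n)$. The left side equals $M_{mk}$ at $t=t_k$ when $k>m$, and it equals $M_{mm}$ at $t=\tau_{m+1}$. □

### 4.3 Passing to a quadratic spline

**The case $\sigma\le0$.** Set $q=WZ$, which is a spline by (4.4). The difference $q-W\mathcal R_m$ is a single polynomial whose $t^2$ coefficient is $-2\sigma\phi_m$. Thus

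$$q_{mk}=M_{mk}-2\sigma\phi_m,\qquad q'(t_k)=\sigma Z(t_k)-2W_k\phi_k .$$

Lemma 4.1, (4.6) and $\phi_k\ge0$ show that $q$ is admissible.

**The case $\sigma>0$.** Use the increasing variable $s=t/W(t)$, replace all $t_k$ and $\tau_k$ by their images, and set $q(s)=Z(t)/W(t)$. Write $s_k$ for the image of $t_k$. Then

$$\frac1{W(t)}=1-\sigma s,\qquad s-s_m=\frac{t-t_m}{W(t)W_m}.$$

An affine function of $t$, divided by $W(t)$, is affine in $s$. It follows from (4.4) that $q$ is a spline, with

$$q_{mk}=W_m^2M_{mk},\qquad q'(s_k)=-\sigma Z(t_k)-2W_k\phi_k .$$

Conditions (3.2) and (3.3) follow as before. For (3.1), put $\chi=W_n/W_m>1$. By (4.7), inequality (4.8) can be written

$$M_{mk}\ge\chi M_{nm}+(1-\chi^{-1})M_{mn}.$$

The case $k=n$ gives $M_{mn}\ge\chi^2M_{nm}$. Substituting this back gives $M_{mk}\ge\chi^2M_{nm}$, which is (3.1). So $q$ is again admissible.

**The products $\Lambda(U)$.** For a set $T$ of long steps contained in $\{0,\dots,j-1\}$, define

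$$\Pi_j(T)=\prod_{i\in T}(h_i-1)\prod_I\frac1{C(I)}, \tag{4.12}$$

where $I$ runs over the maximal intervals of $\{0,\dots,j-1\}\setminus T$.

Restrict $q$ to the nodes $0,\dots,k$. Let $U\subseteq\{0,\dots,k-1\}$ and $T=\{i_v:v\in U\}$. If $\sigma\le0$, the factors $W$ in (4.2) and (4.3) cancel in $\Lambda(U)$. If $\sigma>0$, the differences in the numerator and denominator of $\Lambda(U)$ become $C(I)/W_v$ and $r_v/W_v$, and only $W_k$ survives. In both cases $q(0)=Z(0)$, and

$$\begin{aligned}
\Lambda(U)&=\Pi_{i_k}(T)^{-1},& q_{kk}&=\gamma_k-2\sigma\phi_k&&(\sigma\le0),\\
\Lambda(U)&=\big(W_k\Pi_{i_k}(T)\big)^{-1},& q_{kk}&=W_k^2\gamma_k&&(\sigma>0).
\end{aligned} \tag{4.13}$$

The passage from $Z$ to $q$ is linear. Formulas (4.13) hold for every continuous function of the form (4.4), whatever its real coefficients $\phi_k,\gamma_k$. If $WZ$ is a single polynomial of degree at most two, then so is $q$.

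# 5 The last gradient for variable steps

Extend (4.12) by setting $1/C(I)=0$ whenever $I$ contains a step with $a_i\le0$.

**Proposition 5.1.** *For $\kappa<1$ and any nonnegative steps,*

$$\|g_N\|\le\|x_0\|\max_T\Pi_N(T),$$

*where $T$ runs over all sets of long steps.*

*Proof.* If all $a_i$ are positive, apply Lemma 3.2 to the spline of Section 4. The claim follows from (4.13) and $\phi_N\ge0$.

Otherwise use induction on $N$, the case $N=0$ being (2.3). A step with $a_j\le0$ is long and has $1-\sigma r_j\le0$. By (2.2),

$$\|x_{j+1}\|^2\le\Psi_{j,*}(-r_j)\le r_j^2\gamma_j .$$

Apply the induction hypothesis to the steps before $j$ and to the steps after $j$. The product of these two bounds and $r_j$ equals $\Pi_N(T)$ for some $T\ni j$. □

For a constant step with $a>0$, write $S_m=h\sum_{j=1}^ma^{-j}$ and $C_m=1+S_m=1/p_m$. These are the values of (2.6) on $m$ steps, so

$$a^{-m}=1+\kappa S_m,\qquad aC_m=C_{m-1}+a+r. \tag{5.1}$$

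Since $a+r\ge0$ and $C_m$ is nondecreasing, the second identity shows that

$$C_m/C_{m-1}\ \text{ is nonincreasing in } m. \tag{5.2}$$

In particular, $C_m\ge C_N^{m/N}$ for $0\le m\le N$.

*Proof of* (1.8) *and* (1.5). Put $p=p_N(\kappa,\underline h)$. For a nonempty interval $I$, monotonicity in the steps and (5.2) give $1/C(I)\le p^{|I|/N}$. This also holds when $\kappa\underline h\ge1$, since the left side is then zero. Hence, with $0^0=1$,

$$\Pi_N(T)\le(\overline h-1)_+^{|T|}\,p^{(N-|T|)/N}\le\max\{p,(\overline h-1)_+^N\}.$$

Proposition 5.1 applies to the steps actually taken, however they were chosen. This proves (1.8) for $\kappa<1$.

If $\kappa=1$, then (1.1) forces $f(x)=\|x\|^2/2$, so $\|g_N\|=\|x_0\|\prod_i|1-h_i|$. Since $p_N(1,h)=(1-h)_+^N$, inequality (1.8) holds again. Taking $\underline h=\overline h=h$ gives (1.5). □

# 6 The weighted history inequality

From now on the step is constant and $a>0$. Put

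$$\Gamma_m=\rho_m^{-1},\qquad J_m=\gamma_m-r^2\gamma_{m-1}.$$

Summing (2.4) with $n=*$ and weights $a^{-i-1}$, and using (2.3), gives

$$\|x_0\|^2\ge a^{-N}\gamma_N+\sum_{i<N}ha^{-i-1}\big[2(1-\kappa)f_i-r\gamma_i\big]. \tag{6.1}$$

When $|r|<a$, identities (5.1) give

$$b_m:=\frac{a^2C_m^2-C_{m-1}^2}{a^2-r^2}=\frac{aC_m+C_{m-1}}{a-r}=a^{-m}+(1-\kappa)S_m\frac{1+a}{a-r}. \tag{6.2}$$

Indeed, the last two expressions both equal $1+2aS_m/(a-r)$.

For the rest of this section assume the hypotheses of Theorem 1.2, so that $0\le r<a$. The sum to be bounded is

$$\sum_{i=0}^Nw_i\gamma_i=\gamma_0+\sum_{m=1}^NB_mJ_m. \tag{6.3}$$

### 6.1 Signs of the weights

Suppose that $r^mC_m\ge1$ for all $m\le N$. Then $\Gamma_m=r^{-m}$ and $B_m=r^{-2m}$ for $m\le N$. All weights vanish except $w_N=\rho_N^{-2}$, and (1.7) is (1.5).

Otherwise let $\nu\in\{1,\dots,N\}$ be the first index with $r^\nu C_\nu<1$. Then $rC_\nu<C_{\nu-1}$, and (5.2) gives

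$$rC_m<C_{m-1}\qquad(m\ge\nu). \tag{6.4}$$

Thus $r<1$. Moreover $\Gamma_m=r^{-m}$ for $m<\nu$, and $\Gamma_m=C_m$ for $m\ge\nu$. Using $\Gamma_{\nu-1}\le C_{\nu-1}$ and $r\Gamma_\nu\le\Gamma_{\nu-1}$, we find

$$B_m=r^{-2m}\ \ (m<\nu),\qquad B_\nu\ge b_\nu>0,\qquad r^2B_\nu\le B_{\nu-1},\qquad B_m=b_m\ \ (\nu<m\le N). \tag{6.5}$$

Hence $w_i=0$ for $i<\nu-1$, while $w_{\nu-1}\ge0$ and $w_N>0$. For $\nu\le i<N$, (6.4) and the middle expression in (6.2) give

$$B_i\ge b_i\ge rb_{i+1}\ge r^2B_{i+1}.$$

All weights are therefore nonnegative.

### 6.2 One-step increments

Define

$$P_m=a^{-m}\gamma_m+\sum_{i<m}ha^{-i-1}\big[2(1-\kappa)(f_i-\phi_m)-r\gamma_i\big].$$

Then $P_0=\gamma_0$, and $P_N\le\|x_0\|^2$ by (6.1) and $\phi_N\ge0$. Since $h(1-\kappa-r)=a-r^2$,

$$P_m-P_{m-1}=2(1-\kappa)S_m(\phi_{m-1}-\phi_m)+a^{-m}J_m. \tag{6.6}$$

Lemma 2.2(b) and (6.2) now give

$$P_m-P_{m-1}\ge b_mJ_m. \tag{6.7}$$

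This supplies the terms of (6.3) with $m>\nu$. The terms with $m<\nu$, together with $\gamma_0$, telescope to $B_{\nu-1}\gamma_{\nu-1}$. The next lemma therefore completes the proof of (1.7).

### 6.3 The change of branch

**Lemma 6.1.** $\;P_\nu\ge B_{\nu-1}\gamma_{\nu-1}+B_\nu J_\nu$.

*Proof.* If $\nu=1$, then $B_1=b_1$ and the claim is (6.7). Let $\nu\ge2$, so that $r>0$. Apply Section 4 to the first $\nu$ steps. All of them are long, and

$$K=\nu,\qquad t_m=C_m,\qquad W(\tau_m)=a^{-m},\qquad \tau_m=(1-\kappa)S_m,\qquad W_\nu/W_{\nu-1}=a^{-1}.$$

The function $\mathcal R_m-\mathcal R_{m-1}$ is affine with slope $2(\phi_m-\phi_{m-1})$. By (4.2) and (4.4), its value at $\tau_m$ is $a^{-m}J_m$. Its value at zero is thus the right side of (6.6). Since $\mathcal R_0(0)=\gamma_0$, we obtain $\mathcal R_\nu(0)=P_\nu$.

Let $\xi=\min_{m<\nu}M_{\nu m}$, which may have either sign, and put

$$\widetilde Z(t)=\mathcal R_\nu(t)-\xi\,\frac{(t_\nu-t)^2}{W(t)}.$$

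This function is nonnegative at every node, has a double zero at $t_\nu$, and vanishes at some $t_j$ with $j<\nu$. The identity

$$t_\nu-t=\frac{W_\nu}{W_k}(t_k-t)+\frac{t_\nu-t_k}{W_k}W(t)$$

shows that $\widetilde Z$ has the form (4.4). Its coefficients satisfy

$$\widetilde\phi_\nu=0,\qquad\widetilde\gamma_\nu=\gamma_\nu-\xi,\qquad\widetilde\gamma_{\nu-1}=\gamma_{\nu-1}-\xi a^{-2},\qquad\widetilde Z(0)=P_\nu-\xi C_\nu^2 .$$

The associated spline $\widetilde q$ differs from $q$ by a single polynomial of degree at most two. It therefore satisfies (3.1), and it is admissible by Lemma 3.1. When $\sigma\le0$, inequality (3.4) with $m=\nu-1$ reads

$$W_\nu\widetilde Z(t_{\nu-1})\le2(t_\nu-t_{\nu-1})W_{\nu-1}\widetilde\phi_{\nu-1},$$

so $\widetilde\phi_{\nu-1}\ge0$ in that case.

Every interval of $m<\nu$ steps has $1/C_m\le r^m$. Hence the maximum of $\Pi_{\nu-1}(T)$ is $r^{\nu-1}$, and the maximum of $\Pi_\nu(T)$ over sets containing $j$ is $r^\nu$. Each is attained by the set of all steps concerned.

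Apply the first assertion of Lemma 3.2 to $\widetilde q$ on the nodes $0,\dots,\nu-1$, and the second assertion on all nodes. By (4.13),

$$\widetilde Z(0)\ge r^{-2(\nu-1)}\widetilde\gamma_{\nu-1},\qquad \widetilde Z(0)\ge r^{-2\nu}\widetilde\gamma_\nu .$$

By (6.5), $r^{2\nu}B_\nu\in[0,1]$. Average the two inequalities with weights $1-r^{2\nu}B_\nu$ and $r^{2\nu}B_\nu$ to obtain

$$P_\nu-\xi C_\nu^2\ge B_{\nu-1}\gamma_{\nu-1}+B_\nu J_\nu-\xi\,\frac{B_{\nu-1}+(a^2-r^2)B_\nu}{a^2}.$$

Since $B_{\nu-1}=\Gamma_{\nu-1}^2$, the last fraction equals $\Gamma_\nu^2=C_\nu^2$. The terms in $\xi$ cancel. □

# 7 The best gradient under negative curvature

Let $\kappa<0$ and $0<h\le2$, so that $|r|\le1<a$. Put $\gamma=\min_{0\le i\le N}\gamma_i$. Definition (1.4) is equivalent to

$$\widehat\rho_N^{\,-2}=1+\alpha\sum_{m=1}^N\big(a^2\Gamma_m^2-\Gamma_{m-1}^2\big). \tag{7.1}$$

### 7.1 Steps in $[1,2]$

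Theorem 1.2 applies. Its weights are nonnegative, and by (7.1) their sum is

$$1+(1-r^2)\sum_{m=1}^NB_m=\widehat\rho_N^{\,-2}.$$

Hence $\gamma\,\widehat\rho_N^{\,-2}\le\|x_0\|^2$, which is (1.6).

### 7.2 Steps in $(0,1)$

Put $k=-\kappa>0$ and

$$d=\frac{(1+a)(1-r^2)}{a-r}=\frac{h(2-h)(2+kh)}{2-h+kh},\qquad d'=\frac{h\,(2+k(2-h))}{1+k}.$$

Since $a\ge1-h$, we have $C_m\le(1-h)^{-m}$, and so $\Gamma_m=C_m$. By (7.1) and (6.2),

$$\widehat\rho_N^{\,-2}=1+(1-r^2)\sum_{m=1}^Nb_m=1+(1-r)S_N+(1+k)\,d\sum_{m=1}^NS_m. \tag{7.2}$$

With $\eta=1$, the two coefficients in (2.5) are $h+kh(2-h)$ and $h$. Both are positive, so $2(f_i-f_{i+1})\ge d'\gamma$. Also $2f_N\ge\gamma$, because $\phi_N\ge0$. Thus $2f_i\ge(1+(N-i)d')\gamma$. Insert this in (6.1), and use $-r>0$ and $a^{-N}=1+\kappa S_N$:

$$\|x_0\|^2\ge\gamma\Big[1+(1-r)S_N+(1+k)\,d'\sum_{m=1}^NS_m\Big]. \tag{7.3}$$

Direct expansion gives

$$\frac d{d'}=1+\frac{2kh(1-h)}{(2-h+kh)\,(k(2-h)+2)}.$$

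By the Cauchy–Schwarz inequality, the denominator is at least $k(2-h+\sqrt{2h})^2\ge4k$. Therefore $d/d'\le1+h(1-h)/2\le9/8$. Comparing (7.2) with (7.3) proves the upper bound in Theorem 1.1(iii).

# 8 Sharpness of the bounds

It suffices to give normalized examples. Replacing $f(x)$ by $L\lambda^2f(x/\lambda)$ and $x_0$ by $\lambda x_0$, with $\lambda>0$, then gives any prescribed $L$ and $R$.

### 8.1 The last gradient

For $\kappa\le1$, define $F$ by $F(0)=0$ and

$$F'(x)=\operatorname{sign}(x)\,\max\big\{0,\ \kappa|x|+(1-\kappa)\min(|x|,1)\big\}. \tag{8.1}$$

This derivative is continuous and piecewise affine. Its slopes are $1$, $\kappa$ and, when $\kappa<0$, also $0$. All lie in $[\kappa,1]$, so $F$ satisfies (1.1). Since $xF'(x)\ge0$, zero is a global minimizer.

Let the step be constant with $a>0$. By (5.1),

$$F'(C_j)=1+\kappa S_j=a^{-j},\qquad C_j-hF'(C_j)=C_{j-1}.$$

Starting from $x_0=C_m$, the iterates are therefore $x_i=C_{m-i}$ for $i\le m$. At time $m$ the gradient is $1=p_mx_0$. If $h\le2$, all later iterates lie in $[-1,1]$, where $F(x)=x^2/2$. In that case

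$$\gamma_i=G_{mi}:=\begin{cases}a^{2(i-m)},&i\le m,\\ r^{2(i-m)},&i>m.\end{cases} \tag{8.2}$$

The quadratic $x^2/2$ belongs to every class considered here and has $|g_m|=|r|^m|x_0|$. The two examples attain the two terms in (1.5) and (1.8) whenever these are positive, and a zero bound is attained trivially. This completes Theorems 1.1(i) and 1.3.

### 8.2 The history inequality

Assume $0<h\le2$ and $|r|<a$. For each $m$, let $F_m=F$ if $\rho_m=p_m$, and let $F_m(x)=x^2/2$ otherwise. Start gradient descent on $F_m$ at $x_0=\Gamma_m$. This example attains $\rho_m$ at time $m$.

Now assume the hypotheses of Theorem 1.2. For the quadratic, every $J_i$ vanishes, so (6.3) equals $\gamma_0=x_0^2$. For the sequence (8.2), we have $J_i=(a^2-r^2)a^{2(i-1-m)}$ when $1\le i\le m$, and $J_i=0$ afterwards. Then (6.3) telescopes:

$$\sum_{i=0}^Nw_iG_{mi}=a^{-2m}\Big[1+\sum_{i=1}^m\big(a^{2i}\Gamma_i^2-a^{2(i-1)}\Gamma_{i-1}^2\big)\Big]=\Gamma_m^2\qquad(0\le m\le N). \tag{8.3}$$

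Thus every $F_m$ gives equality in (1.7). This completes Theorem 1.2.

### 8.3 The best gradient

Let $\kappa<0$ and $0<h\le2$. Since $|r|<a$, the squared gradient of the example $F_m$ at time $i$ is at least $G_{mi}$, whichever of its two forms it has. Define the nonnegative numbers

$$e_0=1-\alpha,\qquad e_m=\alpha(a^2-1)\quad(0<m<N),\qquad e_N=\alpha a^2 .$$

Omit any coordinate with $e_m=0$, and set

$$f(x)=\sum_{m=0}^Ne_m\,F_m\big(x^{(m)}/\sqrt{e_m}\big),\qquad x_0^{(m)}=\sqrt{e_m}\,\Gamma_m .$$

This separable function satisfies (1.1) and has a global minimizer at zero. By (1.4), $\|x_0\|^2=\widehat\rho_N^{\,-2}$. The coordinates evolve independently, so

$$\gamma_i\ge\sum_{m=0}^Ne_mG_{mi}.$$

The definition of $\alpha$ says that $\alpha a^2+(1-\alpha)r^2=1$. For $0\le i<N$, backward and forward induction on $i$ give, respectively,

$$\sum_{m>i}e_mG_{mi}=\alpha,\qquad \sum_{m\le i}e_mG_{mi}=1-\alpha .$$

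The two induction steps are $a^{-2}[\alpha+\alpha(a^2-1)]=\alpha$ and $r^2(1-\alpha)+\alpha(a^2-1)=1-\alpha$. For $i=N$ the full sum is $r^2(1-\alpha)+\alpha a^2=1$.

Hence $\|g_i\|\ge1=\widehat\rho_N\|x_0\|$ for every $i\le N$. This proves attainment in Theorem 1.1(ii) and the lower bound in Theorem 1.1(iii).

# 9 Scope and AI disclosure

The last-gradient bounds are exact for every $\mu\le L$. For $\mu<0$, the best-gradient bound is exact for constant steps with $1\le h\le2$. For $0<h<1$ we have only the two-sided estimate of Theorem 1.1(iii), and the exact value is not determined here. Proposition 5.1 is an upper bound and is not claimed to be attained for every individual schedule.

An AI system produced the proofs and the text. They have not been checked in a proof assistant or refereed.

## References

[1] D. D. Goyal. The exact last-gradient bound for constant-step gradient descent in the strongly convex case. Manuscript, 29 October 2026; revised 1 November 2026.

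[2] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* **161** (2017), 307–345.

[3] J. D. Jones. Sharp last-iterate bounds and extremal trajectories for constant-step gradient descent. Repository *thg-gradient-curve*, 2026; cited as described in [1].

[4] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions. *Optimization Letters* **16** (2022), 1649–1661.

[5] T. Rotaru, F. Glineur, and P. Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. *Mathematical Programming* (2026). arXiv:2406.17506.

[6] J. Kim. A proof of the exact convergence rate of gradient descent. arXiv:2412.04427.

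[7] Z. Zhang and R. Jiang. Accelerated concatenation of stepsize schedules for smooth strongly convex gradient descent. arXiv:2611.05242.

[8] B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. *Mathematics of Operations Research* (2025). doi:10.1287/moor.2024.0764.

[9] J. Zhao. Constant steps are $s$-composable: an exact interpolation certificate for gradient descent. arXiv:2609.11784.

[10] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

[11] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[12] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
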